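# A short proof of consistency and rate for nearest neighbor partitioning estimation of local variance under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Ferrario's theorems on the partitioning estimator of the local variance built from first and second nearest neighbors and Kaplan-Meier weights. The survival time is bounded. The censoring time is independent, has a continuous distribution and may exceed that bound. Neighbors are taken in a norm, with ties of probability zero. For the usual sequences of partitions we obtain weak $L_1$ consistency. For bounded covariates, cubic partitions, and Hölder continuous regression and variance functions, we obtain the known rate with its censoring term $(\log n/n)^{1/6}$ removed. The proof uses one geometric lemma, one error bound and one discrete martingale.

Keywords: local variance, right censoring, nearest neighbors, partitioning estimate, Kaplan-Meier weights, rate of convergence.

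AMS Subject classification: 62G08, 62G20, 62N01.

## 1 Introduction

Let $(X,Y,C),(X_1,Y_1,C_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R_+\times\mathbb R_+$. Here $X$ is a covariate with law $\mu$, $Y$ is a survival time, and $C$ is a censoring time with survival function $G(t)=\mathbf P\{C>t\}$. One observes only
$$X_i,\qquad T_i=\min\{Y_i,C_i\},\qquad \delta_i=1_{\{Y_i\le C_i\}}\qquad(i=1,\dots,n).$$
With $m(x)=\mathbf E\{Y\mid X=x\}$, the function to be estimated is the local variance
$$\sigma^2(x)=\mathbf E\{Y^2\mid X=x\}-m^2(x).$$

Products of differences to the first and second nearest neighbors were used for the residual variance in [6], [15], [16]. In [9] they were averaged over the cells of a partition to estimate $\sigma^2$. Ferrario [7] extended this estimator to censored data; see also the monograph [8]. Her results are consistency for known $G$ (Theorem 3.4 there), consistency for unknown $G$ (Theorem 4.1), and a rate of convergence (Theorem 5.1). All our comparisons refer to the preprint version of [7]. Its proofs use two auxiliary estimators, an Efron-Stein argument with six terms, the bias analysis of the uncensored case, and imported uniform consistency and rate results for the Kaplan-Meier estimator.

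We derive all three results from one error bound and need none of these tools. Given the covariates, each summand of the estimator is independent of all but a bounded number of the others, so its variance is found by counting. Moreover, the estimated censoring weights need only be accurate on average. At the $k$-th smallest observed time their error is of order at most $(n-k)^{-1/2}$, and this averages to $n^{-1/2}$. As a result, assumption (A3) of [7], on the right endpoint of $Y$, and the term $(\log n/n)^{1/6}$ both disappear.

Two points in the statements of [7] have to be made precise. The proofs there assume that $X$ is bounded, although the theorems do not say so. We assume this for the rate only. Also, neighbors are defined there by a metric, typically the Euclidean one, and we allow any norm. Remark 5.2 shows that the rate is false for arbitrary unbounded $X$, and that consistency is false for arbitrary metrics.

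The ingredients have classical origins. Lemma 3.1 is Stone's cone argument [18]; compare [12, Corollary 6.1]. Conditioning on the design and bounding neighbor distances by volume are standard for nearest neighbor statistics; compare [2], [5], [16]. The exchange of true and empirical cell masses is as in [12] and [7]. The martingale of Lemma 4.2 is the Nelson-Aalen martingale [1], [10], read at the ordered observations through Rényi's exponential spacings [17]. For related Kaplan-Meier bounds see [4] (uniform rates), [3] (a weighted inequality) and [11] (root-$n$ bounds when $Y$ has an atom at its endpoint). No result of these works is assumed below.

Section 2 fixes the setting. Sections 3 and 4 treat known and unknown $G$, and Section 5 gives the rate.

## 2 Definitions and Assumptions

Let $n\ge3$ and fix a norm $\|\cdot\|$ on $\mathbb R^d$. Write $i'$ and $i''$ for the indices of the first and second nearest neighbors of $X_i$ among the other sample points. As in [7], we assume throughout that distance ties have probability zero. In particular, the $X_i$ are a.s. distinct. Put
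$$I_i=\{i,i',i''\},\qquad R_i=\|X_i-X_{i''}\|,\qquad B_i=\{x:\|x-X_i\|\le R_i\}.$$

The following conditions are also in force throughout.

**(A1)** $C$ is independent of $(X,Y)$.

**(A2)** $G$ is continuous on $\mathbb R$, and for some $L>0$ we have $\max\{Y,Y^2\}\le L$ a.s. and $G(L)>0$.

Order the observations so that $T_{(1)}\le\dots\le T_{(n)}$, breaking ties by index, and let $r_j=n-j+1$. The Kaplan-Meier estimator [13] of $G$ is
$$G_n(t)=\prod_{j:\,T_{(j)}\le t}\Big(1-\frac1{r_j}\Big)^{1-\delta_{(j)}},\qquad t\le T_{(n)}.$$
We use the conventions $0^0=1$ and $0/0=0$. The true and estimated censoring weights (see [14]) are
$$w_i=\frac{\delta_i}{G(T_i)},\qquad \widetilde w_i=\frac{\delta_i}{G_n(T_i)}.$$
By (A1) and (A2), $0\le w_i\le1/G(L)$ and $\mathbf E\{w_i\mid X_i,Y_i\}=1$. Since $T_i=Y_i$ whenever $w_i\ne0$,
$$\mathbf E\{w_iT_i\mid X_i\}=m(X_i),\qquad \mathbf E\{w_iT_i^2\mid X_i\}=\sigma^2(X_i)+m^2(X_i).\tag{1}$$

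Let $\mathcal P_n$ be a finite or countable Borel partition of $\mathbb R^d$, and let $A_n(x)$ be the cell containing $x$. The cell average of variables $U_1,\dots,U_n$ is
$$\overline U_n(x)=\frac{\sum_{i=1}^nU_i1_{A_n(x)}(X_i)}{\sum_{i=1}^n1_{A_n(x)}(X_i)}.\tag{2}$$
We write $\mu_n$ for the empirical law of $X_1,\dots,X_n$, and $c$ for constants that do not depend on $n$.

## 3 Consistency under a Known Survival Function

With $Z_i=w_iT_i$, set
$$H_i=w_iT_i^2-Z_iZ_{i'}-Z_iZ_{i''}+Z_{i'}Z_{i''}.\tag{3}$$
Define a bias $b_i$ and a noise $\xi_i$ by
$$b_i=\big(m(X_i)-m(X_{i'})\big)\big(m(X_i)-m(X_{i''})\big),\qquad \xi_i=H_i-\sigma^2(X_i)-b_i.$$
In (3) each neighbor carries its own observed pair $(T,\delta)$, as in the proofs of [7]. (The display before Lemma 3.1 of [7] has $C_i$ in place of the neighbor's censoring time, which would not give observable quantities.)

**Lemma 3.1** *There is a constant $D$, depending only on the normed space, such that a.s. no point lies in more than $D$ of the balls $B_i$. In particular, no index lies in more than $D$ of the sets $I_i$.*

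**Proof** Cover the unit sphere by $\gamma<\infty$ sets of diameter less than $1$. If $0<\|v\|\le\|u\|$ and the directions of $u$ and $v$ lie in the same set, then
$$\|u-v\|\le\|u\|-\|v\|+\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|<\|u\|.$$
Fix $x$. Suppose that three nonzero vectors $X_j-x$ have directions in the same set, and let $X_i-x$ be the longest. Then the other two sample points are strictly closer to $X_i$ than $x$ is, so $x\notin B_i$. Allowing for one ball centered at $x$, we can take $D=2\gamma+1$. Finally, $j\in I_i$ implies $X_j\in B_i$. ∎

**Lemma 3.2** *There is a constant $c$ such that, for all Borel sets $A$,*
$$\mathbf E\Big(\sum_{i=1}^n\xi_i1_A(X_i)\Big)^2\le c\,n\mu(A).$$

**Proof** Condition on $X_1,\dots,X_n$. This fixes the sets $I_i$ and leaves the pairs $(Y_j,C_j)$ independent. Since $i,i',i''$ are distinct, (1) shows that $\xi_i$ has mean zero. Its variance is at most $K^2$, because $|H_i|\le K:=2L/G(L)^2$.

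The variables $\xi_i$ and $\xi_j$ are independent unless $I_i$ meets $I_j$. By Lemma 3.1 this happens for at most $3D$ values of $j$. So the conditional second moment of the sum is at most $3DK^2n\mu_n(A)$. Now take expectations. ∎

For known $G$, the estimator of [7] is the cell average $\widehat\sigma_n^2:=\overline H_n$.

**Theorem 3.3** *In the setting of Section 2, with (A1) and (A2), suppose that for every ball $S$ centered at the origin*
$$\sup_{A\in\mathcal P_n:\,A\cap S\ne\emptyset}\operatorname{diam}A\to0,\qquad \frac{\#\{A\in\mathcal P_n:A\cap S\ne\emptyset\}}n\to0.\tag{4}$$
*Then*
$$\int|\widehat\sigma_n^2-\sigma^2|\,d\mu\xrightarrow{P}0.$$

The error bound behind this theorem allows a perturbation of the $H_i$, so that it will also serve in Sections 4 and 5. Let
$$a_n=\min_s\int|\sigma^2-s|\,d\mu,$$
where $s$ ranges over the functions that are constant on each cell of $\mathcal P_n$. The minimum is attained by taking a median of $\sigma^2$ on each cell, and these medians can be chosen in $[0,L]$.

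**Lemma 3.4** *Let $U_i=U_{n,i}$ be random variables with*
$$\max_i|U_i|=O_P(1),\qquad\sum_{i=1}^n|U_i-H_i|=O_P(\sqrt n).\tag{5}$$
*Let $S_n$ be deterministic balls, and let $l_n$ be the number of cells meeting $S_n$. Then*
$$\int|\overline U_n-\sigma^2|\,d\mu=O_P(\varepsilon_n),\qquad \varepsilon_n:=\mu(S_n^c)+\sqrt{l_n/n}+a_n+\mathbf E|b_1|.$$

**Proof** Let $s$ be the minimizer just described. Put $V=L+\max_i|U_i|=O_P(1)$ and
$$e_i=U_i-s(X_i)-\xi_i=(U_i-H_i)+b_i+(\sigma^2-s)(X_i).$$
On a cell $A$, the function $\overline U_n-s$ has a constant value $v_A$, with $|v_A|\le V$. Whether or not $A$ contains sample points, (2) gives
$$\mu(A)v_A=\big(\mu(A)-\mu_n(A)\big)v_A+\frac1n\sum_i(\xi_i+e_i)1_A(X_i).$$
Sum the absolute values over the cells meeting $S_n$, and denote such a sum by $\sum'$. The other cells contribute at most $V\mu(S_n^c)$, so
$$\int|\overline U_n-\sigma^2|\,d\mu\le a_n+V\mu(S_n^c)+V{\sum_A}'|\mu(A)-\mu_n(A)|+{\sum_A}'\Big|\frac1n\sum_i\xi_i1_A(X_i)\Big|+\frac1n\sum_i|e_i|.$$
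By the binomial variance, Lemma 3.2 and the Cauchy-Schwarz inequality, each primed sum has expectation at most
$$c{\sum_A}'\sqrt{\mu(A)/n}\le c\sqrt{l_n/n}.$$
Both are therefore $O_P(\sqrt{l_n/n})$. By (5), symmetry and Markov's inequality, the last term is $O_P(n^{-1/2}+\mathbf E|b_1|+a_n)$. Since $l_n\ge1$, the lemma follows. ∎

**Proof of Theorem 3.3** The choice $U_i=H_i$ satisfies (5), so it suffices to obtain $\varepsilon_n\to0$. Center $S_n$ at the origin and let its radius tend to infinity so slowly that $l_n/n\to0$, as (4) permits. Then also $\mu(S_n^c)\to0$.

Given $\epsilon>0$, choose bounded continuous $f$ and $g$ with $\int|\sigma^2-f|\,d\mu\le\epsilon$ and $\int|m-g|\,d\mu\le\epsilon$. On each cell, replace $f$ by its value at one point of that cell. By (4), the resulting functions converge to $f$ pointwise and boundedly. Hence $\limsup a_n\le\epsilon$.

Next, $|b_1|\le L|m(X_1)-m(X_{1'})|$ a.s. For $\varphi=|m-g|$, Lemma 3.1 gives $\sum_i(\varphi(X_i)+\varphi(X_{i'}))\le D\sum_j\varphi(X_j)$. By symmetry,
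$$\mathbf E|b_1|\le LD\epsilon+L\,\mathbf E|g(X_1)-g(X_{1'})|.$$
Almost surely every ball around $X_1$ has positive $\mu$-measure, so $X_{1'}\to X_1$ a.s. Thus $\limsup\mathbf E|b_1|\le LD\epsilon$. As $\epsilon$ is arbitrary, $\varepsilon_n\to0$. ∎

## 4 Consistency under an Unknown Survival Function

Define $\widetilde H_i$ by (3) with every $w_j$ replaced by $\widetilde w_j$. For unknown $G$, the estimator $\widetilde\sigma_n^2$ of [7] is the cell average (2) of the $\widetilde H_i$.

**Theorem 4.1** *If the hypotheses of Theorem 3.3 hold, then*
$$\int|\widetilde\sigma_n^2-\sigma^2|\,d\mu\xrightarrow{P}0.$$

We only have to verify (5) for the $\widetilde H_i$. We first prove its analogue for the weights.

**Lemma 4.2** *There are random variables $M_n\ge1$ with $M_n=O_P(1)$ that bound all $w_i$ and $\widetilde w_i$. Moreover,*
$$\sum_{i=1}^n|\widetilde w_i-w_i|=O_P(\sqrt n).$$

**Proof** By (A1) and the continuity of $G$, a.s. no $C_i$ equals a survival time or another censoring time. So ties among the $T_i$ involve only uncensored observations, whose factors in $G_n$ equal $1$.

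Put $T_{(0)}=0$, so that $G(T_{(0)})=1$. Let $\mathcal F_j$ be generated by all of $Y_1,\dots,Y_n$ together with the indices, times and indicators of the first $j$ ordered observations. Given $\mathcal F_{j-1}$, the $r_j$ remaining censoring times are independent, each conditioned only to exceed $T_{(j-1)}$. Their minimum $C^*$ therefore has the continuous survival function
$$Q(t)=\big(G(t)/G(T_{(j-1)})\big)^{r_j},\qquad t\ge T_{(j-1)},$$
and $\zeta=-\log Q(C^*)$ is conditionally standard exponential. The minimum $Y^*$ of the remaining survival times is $\mathcal F_{j-1}$-measurable, and so is $u=-\log Q(Y^*)\in[0,\infty)$. Since $T_{(j)}=\min\{C^*,Y^*\}$,
$$\eta_j:=1-\delta_{(j)}-r_j\log\frac{G(T_{(j-1)})}{G(T_{(j)})}=1_{\{\zeta<u\}}-\min\{\zeta,u\}\quad\text{a.s.}$$
It follows that
$$\mathbf E\{\eta_j\mid\mathcal F_{j-1}\}=\int_0^u(1-t)e^{-t}dt-ue^{-u}=0,$$
$$\mathbf E\{\eta_j^2\mid\mathcal F_{j-1}\}=\int_0^u(1-t)^2e^{-t}dt+u^2e^{-u}=1-e^{-u}\le1.$$
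As $\eta_j$ is $\mathcal F_j$-measurable, the $\eta_j$ are martingale differences and hence orthogonal.

For $k<n$, taking logarithms in the definition of $G_n$ gives
$$\Delta_k:=\log\frac{G(T_{(k)})}{G_n(T_{(k)})}=\sum_{j\le k}\frac{\eta_j}{r_j}+\sum_{j\le k}(1-\delta_{(j)})\Big(\log\frac{r_j}{r_j-1}-\frac1{r_j}\Big).$$
For $r\ge2$, both $r^{-2}$ and $\log\frac r{r-1}-\frac1r$ lie between $0$ and $\frac1{r-1}-\frac1r$. By telescoping, the first sum has second moment at most $1/(n-k)$, and the second sum lies in $[0,1/(n-k)]$. Therefore
$$\mathbf E|\Delta_k|\le\frac2{\sqrt{n-k}}.\tag{6}$$

Take $M_n=e^{|\Delta_{n-1}|}/G(L)$, which is $O_P(1)$ by (6). Clearly $w_i\le M_n$. Also $\widetilde w_i\le1/G_n(T_{(n-1)})\le M_n$. This includes the last observation, which either is censored and has weight $0$, or is uncensored and contributes the factor $1$ to $G_n$.

Finally, $|x-y|\le M_n|\log(x/y)|$ for $x,y\in(0,M_n]$. Bounding the contribution of the last observation by $M_n$, we get
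$$\sum_i|\widetilde w_i-w_i|\le M_n\Big(1+\sum_{k<n}|\Delta_k|\Big).$$
By (6), the bracket has expectation at most $1+4\sqrt n$. ∎

**Proof of Theorem 4.1** We have $T_jT_k\le L$ and $|\widetilde w_j\widetilde w_k-w_jw_k|\le M_n(|\widetilde w_j-w_j|+|\widetilde w_k-w_k|)$. Hence $|\widetilde H_i|\le2LM_n^2$ and, by Lemmas 3.1 and 4.2,
$$\sum_i|\widetilde H_i-H_i|\le3LM_n\sum_i\sum_{j\in I_i}|\widetilde w_j-w_j|\le3DLM_n\sum_j|\widetilde w_j-w_j|=O_P(\sqrt n).$$
So (5) holds, and for any sequence of partitions Lemma 3.4 gives
$$\int|\widetilde\sigma_n^2-\sigma^2|\,d\mu=O_P(\varepsilon_n).\tag{7}$$
Under (4), the proof of Theorem 3.3 provides balls $S_n$ with $\varepsilon_n\to0$. ∎

## 5 Rate of Convergence

The rate follows by evaluating $\varepsilon_n$ in (7).

**Theorem 5.1** *In the setting of Section 2, with (A1) and (A2), let $X$ be bounded. Suppose that, for some $\alpha,\beta\in(0,1]$ and $\Gamma,\Lambda<\infty$,*
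$$|m(x)-m(z)|\le\Gamma\|x-z\|^\alpha,\qquad|\sigma^2(x)-\sigma^2(z)|\le\Lambda\|x-z\|^\beta\qquad(x,z\in\mathbb R^d).$$
*Let $\mathcal P_n$ consist of cubes with side length $h_n$ of order $n^{-1/(d+2\beta)}$. Then*
$$\int|\widetilde\sigma_n^2-\sigma^2|\,d\mu=O_P\Big(\max\big\{n^{-2\alpha/d},\,n^{-\beta/(2\beta+d)}\big\}\Big).$$

This implies the bound in [7, Theorem 5.1], which has the additional summand $(\log n/n)^{1/6}$.

**Proof** Take for $S_n$ a fixed ball containing the support of $\mu$. Then $\mu(S_n^c)=0$, $l_n=O(h_n^{-d})$ and $a_n=O(h_n^\beta)$. So the first three terms of $\varepsilon_n$ are $O(n^{-\beta/(2\beta+d)})$.

All the $B_i$ lie in one fixed ball, and by Lemma 3.1 they cover no point more than $D$ times. Comparing volumes gives $\sum_iR_i^d\le c$, and hence $\mathbf ER_1^d\le c/n$. Put $\theta=\min\{2\alpha/d,1\}$. Since $R_1$ is bounded, Jensen's inequality yields
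$$\mathbf E|b_1|\le\Gamma^2\,\mathbf ER_1^{2\alpha}\le c\,\mathbf ER_1^{d\theta}\le c\,(\mathbf ER_1^d)^\theta=O\big(\max\{n^{-2\alpha/d},n^{-1}\}\big).$$
The assertion now follows from (7). ∎

**Remark 5.2** The two restrictions named in the introduction cannot simply be omitted. Let $d=1$, and let $X,Y,C$ be independent, with $Y$ uniform on $[0,1]$ and $C$ uniform on $[2,3]$. Then all weights equal $1$, $m=1/2$ and $\sigma^2=1/12$, and assumptions (A1)-(A3) of [7] hold. Take intervals of length $h_n=n^{-1/3}$ as cells.

(a) *Unbounded covariates.* Let $X$ have density $1/(x\log^2x)$ on $[e,\infty)$. The estimator vanishes outside the occupied cells, whose total length is at most $n$. Since the density decreases, the empty cells have mass at least $1/\log(e+n)$. The $L_1$ error is thus at least $1/(12\log(e+n))$, and no polynomial rate holds.

(b) *General metrics.* Let $X$ be uniform on $[0,1]$, and define neighbors by the metric $\rho(x,z)=|x|+|z|$ for $x\ne z$. If $X_p,X_q$ are the two smallest sample points, then $\widetilde H_i=H_i=(Y_i-Y_p)(Y_i-Y_q)$ for all $i\ne p,q$. By the law of large numbers within cells and boundedness, the $L_1$ error equals $|(\frac12-Y_p)(\frac12-Y_q)|+o_P(1)$. This does not tend to zero, since $Y_p$ and $Y_q$ are independent and uniform for every $n$.
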